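# Expanding Balls – The limit of Ritter's enclosing pass and of the Basic Bouncing Bubble algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far the last step of Tian's Bouncing Bubble algorithms can be improved. That step, due to Ritter, reads the points once and keeps an enclosing ball that always contains its predecessor. With no limit on memory or time, the best worst-case ratio of such a rule in $\mathbb R^d$ is $3/2-\Theta(1/d)$. The lower bound is explicit and covers randomized rules. The upper bound is an existence proof. The previous bounds were $(1+\sqrt2)/2$ and $3/2$.

We also find the best dimension-free ratio of such a pass when it starts from a bubble of given size. Finally, the Basic Bouncing Bubble algorithm, started at the first point and given any fixed number of passes, has worst-case ratio exactly $3/2$ already in the plane. Ritter's original algorithm stays below $1.412$ in every dimension.

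## 1. Introduction

An *input* is a finite sequence $\sigma=(p_1,\dots,p_n)$ in $\mathbb R^d$. Its minimal enclosing ball (MEB) is written $B(o,R)$. An algorithm has *ratio* $\rho$ if it always returns an enclosing ball of radius at most $\rho R$.

Tian [1] calls $B(C,b)$ a *bubble* if $|C-o|^2+b^2\le R^2$. The algorithms of [1] inflate a bubble and then finish with one pass of *Ritter's rule* [2]: when a point is outside the current ball, take the smallest ball containing both. This pass knows only that the earlier points lie in the current ball, so the next ball has to contain the current one. We keep this requirement and drop all others.

**Definition: expanding rule.** An expanding rule assigns to each input $\sigma$ a ball that contains the points of $\sigma$ and the balls assigned to the prefixes of $\sigma$. The infimum of the ratios of expanding rules in $\mathbb R^d$ is $\rho_d$. A randomized rule is a distribution over such rules, measured by its expected radius on each fixed input.

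An expanding rule may remember every point, move in any direction, and grow before it has to. Our main result says how much this freedom is worth.

**Theorem 1.** Let $\lambda_1=1$ and $\lambda_{d+1}=\frac12+(4-2\lambda_d)^{-1/2}$. There is an absolute constant $\kappa>0$ such that for every $d\ge1$,
$$\frac32-\frac1{\sqrt2\,d}<\lambda_d\le\rho_d\le\frac32-\frac\kappa d .$$
The lower bound also holds for randomized rules.

Next we find what a good bubble is worth. For $\beta\in[0,1]$, let $f(\beta)$ be the root in $[1,3/2]$ of
$$3f^2-2f^3=\beta^3 .$$
The ball with diameter $p_1p_2$ is always a bubble [1, Lemma 1], so the first two points of an input can hand a bubble to any rule.

**Theorem 2.**

(a) Started from a bubble of radius $\beta R$, Ritter's rule returns a radius of at most $f(\beta)R$.

(b) Fix $\beta<1$ and $\rho<f(\beta)$. For all large $d$, no expanding rule, even a randomized one, has ratio $\rho$ on the inputs with $|p_1-p_2|\ge2\beta R$.

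The Basic Bouncing Bubble algorithm, proposed in [1] as a replacement for Ritter's algorithm, makes two inflating passes before the enclosing pass. In the worst case these passes gain nothing.

**Theorem 3.** Fix $k\ge1$. Let Basic Bouncing Bubble start at $p_1$ and make $k$ inflating passes, with all passes in input order.

(a) Its worst-case ratio is exactly $3/2$ for every $d\ge2$.

(b) Replace its last pass by any expanding rule, which may depend on the final bubble in any way but on nothing else from the earlier passes. The ratio is still at least $\lambda_d$.

(c) In contrast, Ritter's original algorithm has ratio at most $f(1/\sqrt2)<1.412$ in every dimension.

Section 2 reviews earlier work. Section 3 introduces a potential for expanding balls. Section 4 gives the hard inputs, and Section 5 shows that the $1/d$ term is necessary. Section 6 lists numerical values, and Section 7 concludes.

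## 2. Related Works

**Ritter's bounding sphere.** Ritter's algorithm, in the form described in [1], finds a point $y$ farthest from an arbitrary input point and a point $z$ farthest from $y$. It then runs Ritter's rule from the ball with diameter $yz$. This is the algorithm meant in Theorem 3(c).

**Zarrabi-Zadeh and Chan's analysis.** The closest earlier work is [3]. It proves that Ritter's rule, started from one point, has ratio $3/2$, and that points taken in order around a circle make this tight for that rule. For deterministic algorithms that keep only one enclosing ball, it gives the lower bound $(1+\sqrt2)/2$. This number is our $\lambda_2$. Theorem 1 improves the lower bound for every $d\ge3$ and the upper bound for every $d\ge2$. It also shows that $3/2$ is the optimal dimension-free constant.

**Streaming without nesting.** One pass can do better if successive balls need not be nested [4, 5]. Giliberti, Hajiaghayi and Monemizadeh [6] showed that the small-space threshold is $2/\sqrt e\approx1.213$. Their extremal examples use balls whose centres move by orthogonal steps, and so do ours. Their bound comes from limited memory, whereas ours comes from the cost of moving the centre. A nesting requirement for ellipsoids was studied in [7].

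## 3. Preliminary

Fix a ball $B(o,R)$ with $R>0$, normally the MEB. Define
$$q(x)=R^2-|x-o|^2,\qquad \Phi(c,r)=r\,q(c)-r^3/3 .$$
For $r>0$, the inequality $\Phi(c,r)\ge0$ says that $B(c,r/\sqrt3)$ is a bubble. For a unit vector $u$,
$$q(c+ru)=q(c)+2r\,u\cdot(o-c)-r^2. \tag{1}$$
The potential $\Phi$ decreases with $|c-o|$. At $|c-o|=r-R$ it equals
$$\tfrac23(3Rr^2-2r^3)=3R^2\left(\tfrac32R-r\right)-\tfrac43\left(r-\tfrac32R\right)^2\left(r+\tfrac32R\right). \tag{2}$$

**Lemma 1.** For a unit vector $u$ and $\delta\ge0$,
$$\Phi(c+\delta u,r+\delta)-\Phi(c,r)=\int_0^\delta q\big(c+(r+2t)u\big)\,dt .$$

Proof: Differentiate $\Phi(c+tu,r+t)$ and apply (1). ∎

We call $c+(r+2t)u$ the *tip* of the growing ball.

**Lemma 2.** Suppose Ritter's rule starts from a ball with centre in the MEB, radius at most $R$, and $\Phi\ge\frac23\beta^3R^3$. Then its final radius is at most $f(\beta)R$.

Proof: In a step caused by $p$, the centre and the tip move along the segment from the old centre to $p$. Both stay in the MEB, so $\Phi$ never decreases.

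The final ball $B(c,r)$ has $r\ge R$. If a step was made, an input point lies on its boundary, so $|c-o|\ge r-R$. Otherwise $r=R$ and the same inequality holds. By (2), $\beta^3R^3\le3Rr^2-2r^3$. The right side decreases for $r\ge R$. ∎

**Proof of Theorem 2(a):** A bubble $B(C,b)$ has $q(C)\ge b^2$, so $\Phi(C,b)\ge\frac23b^3$. ∎

**Proof of Theorem 3(c):** Take $o=0$, $R=1$ and $t=|y|^2\in[0,1]$. Every closed half-space containing $o$ contains an input point on the boundary of the MEB [8]. Hence $|y-z|^2\ge1+t$. The starting ball therefore has $r^2\ge(1+t)/4$ and
$$q(c)=1+r^2-\tfrac12(t+|z|^2)\ge r^2+\tfrac12(1-t).$$
So $\Phi\ge\frac16(2-t)\sqrt{1+t}\ge\frac{\sqrt2}6=\frac23(1/\sqrt2)^3$, and Lemma 2 applies. ∎

**Lemma 3.** Averaging the centres and radii of expanding rules gives an expanding rule. This includes taking expectations of a randomized rule, on inputs where its expected radius is finite.

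Proof: The requirements $|p-c|\le r$ and $|c'-c|\le r'-r$ are convex. ∎

## 4. Hard inputs

### A ladder of balls

Let $E_i$ be the span of the coordinate vectors $e_1,\dots,e_i$. Choose radii $0<R_1\le\dots\le R_d$ and put
$$h_i=\sqrt{R_{i+1}^2-R_i^2},\qquad o_1=0,\qquad o_{i+1}=o_i+h_ie_{i+1},\qquad D_i=B(o_i,R_i)\cap E_i .$$
Then $D_i=D_{i+1}\cap E_i$, so each ball is a slice of the next. Define
$$a_1=R_1,\qquad 2a_{i+1}=a_i+R_{i+1}+\sqrt{(a_i-R_i)^2+h_i^2}. \tag{3}$$

Fix a small $\zeta>0$. Let $Q_1=\{\pm R_1e_1\}$. For $i\ge2$, take a finite set $Q_i\subset E_i$ that lies within $\zeta$ of $D_i$ and whose convex hull contains $D_i$. Let $\sigma$ list $Q_1,\dots,Q_d$ in turn. The *ladder inputs* are the $2^d$ images of $\sigma$ under sign changes of the coordinates. Each has $R\le R_d+\zeta$.

**Lemma 4.** Every expanding rule has radius at least $a_d$ on some ladder input. The same holds for the expected radius of a randomized rule.

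Proof: By Lemma 3 we may assume the rule is deterministic. For each sign change $g$, apply the rule to the image of the input under $g$ and map its ball back. Average these $2^d$ rules. It suffices to show that the averaged rule has radius at least $a_d$ on $\sigma$.

Let $B(c_i,r_i)$ be its ball after $Q_i$, and let $s_i=|c_i-o_i|$. By symmetry $c_i\in E_i$. The ball contains $D_i$, which is full-dimensional in $E_i$, so
$$r_i-s_i\ge R_i. \tag{4}$$
We prove by induction that
$$r_i+s_i\ge2a_i-R_i. \tag{5}$$
For $i=1$ this follows from (4). Together, (4) and (5) say that $r_i-a_i\ge|s_i-(a_i-R_i)|$. Nesting gives $r_{i+1}\ge r_i+|c_{i+1}-c_i|$. Since $s\mapsto\sqrt{s^2+h_i^2}$ is 1-Lipschitz,
$$r_{i+1}+s_{i+1}\ge r_i+|c_i-o_{i+1}|=r_i+\sqrt{s_i^2+h_i^2}\ge a_i+\sqrt{(a_i-R_i)^2+h_i^2}.$$
By (3), this is (5) for $i+1$. Adding (4) and (5) at $i=d$ gives $r_d\ge a_d$. ∎

**Proof of the lower bounds in Theorem 1:** Put $\xi_i=3-2\lambda_i$, so $\xi_1=1$ and $\xi_{i+1}=2-2/\sqrt{1+\xi_i}$. If $0<\xi_i\le1$, then
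$$\frac1{\xi_{i+1}}=\frac1{\xi_i}+\frac12+\frac1{2(1+\sqrt{1+\xi_i})}\ge\frac1{\xi_i}+\frac1{\sqrt2}.$$
Thus $\lambda_i$ increases within $[1,3/2)$, and $3/2-\lambda_d<1/(\sqrt2\,d)$.

Choose $R_{i+1}=R_i\sqrt{4-2\lambda_i}$. If $a_i=\lambda_iR_i$, the square root in (3) equals $(2-\lambda_i)R_i$. Then
$$a_{i+1}=R_i+\tfrac12R_{i+1}=\lambda_{i+1}R_{i+1}.$$
Hence $a_d=\lambda_dR_d$. Apply Lemma 4 and let $\zeta\to0$. ∎

**Proof of Theorem 2(b):** Choose $\beta'\in(\beta,1)$ with $f(\beta')>\rho$. Use the ladder with $R_1=\beta'$, $R_d=1$, and every $h_i$ equal to $h=\sqrt{(1-\beta'^2)/(d-1)}$. For small $\zeta$, its inputs satisfy $|p_1-p_2|\ge2\beta R$. It remains to show that $\liminf_d a_d\ge f(\beta')$.

We construct balls $B(c_i,a_i)$ with $c_i\in E_i$ and $|c_i-o_i|=a_i-R_i$, starting with $c_1=0$. Put $\ell=|c_i-o_{i+1}|\ge h$ and $\delta=a_{i+1}-a_i$. By (3),
$$2\delta=(R_{i+1}-R_i)+\big(\ell-(a_i-R_i)\big)\in[0,2h].$$
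Move the centre by $\delta$ towards $o_{i+1}$. Its new distance from $o_{i+1}$ is $\ell-\delta=a_{i+1}-R_{i+1}$, as required.

Define $q$ and $\Phi$ from $B(o_d,1)$. The tip ends on the boundary of $D_{i+1}$, where $q=0$. At distance $s$ from that point, $q\le2s$. By Lemma 1, the step raises $\Phi$ by at most $2\delta^2\le2h\delta$. Initially $\Phi=\frac23\beta'^3$, so (2) gives
$$3a_d^2-2a_d^3\le\beta'^3+3ha_d .$$
Since $a_d\ge1$ and $h\to0$, the claim follows. ∎

### The Basic Bouncing Bubble algorithm

The algorithm starts from $B(p_1,0)$. When it reads a point $p$ with $D=|p-C|>b$, it inflates the bubble $B(C,b)$ by [1, Lemma 5]:
$$C'=C+\mu(p-C),\qquad b'=\frac{D^2+b^2}{2D},\qquad \mu=\frac12\Big(1-\frac{b^2}{D^2}\Big).$$
Direct calculation gives $|p-C'|=b'$, $\ |C'-C|\le D-b$, and
$$b'^2=b^2+|C'-C|^2,\qquad |C'|^2+b'^2=(1-\mu)(|C|^2+b^2)+\mu|p|^2. \tag{6}$$
The update, taken as the identity when $D\le b$, is continuous in $(C,b,p)$.

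The bubble always contains the point $p^-$ read just before $p$. So **reading $p$ raises $b^2$ by at most $|p-p^-|^2$.** Closely spaced points drag the bubble along and hardly inflate it.

**Proof of Theorem 3(a):** Theorem 2(a) gives the upper bound. For the lower bound we use the example of [3], the vertices of a regular $n$-gon on the unit circle in cyclic order. After $k$ passes, $b^2\le4\pi^2k/n$ and $\Phi\le b$.

In each step of the last pass, the tip travels at most $2\pi/n$ and ends on the circle. By Lemma 1, the whole pass adds $O(1/n)$ to $\Phi$. So the final ball $B(c,r)$ has $\Phi\le o(1)$ as $n\to\infty$.

This ball contains the polygon, so $|c|\le r-\cos(\pi/n)$. By (2), $\Phi\ge\frac23r^2(3-2r)-o(1)$. Since $1\le r\le3/2$, we get $r\to3/2$. ∎

For part (b), a small bubble is not enough, because its exact coordinates could tell the last pass something about the input. We therefore force the bubble to a prescribed value.

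Fix $\gamma>0$. Given $\sigma$, let $\sigma^*$ start at $0$ and walk along straight segments through the points of $\sigma$. Cut the $j$-th segment into the least number of equal steps whose squared lengths sum to at most $2^{-j}\gamma^2/(8k)$. The map $\sigma\mapsto\sigma^*$ preserves prefixes.

**Lemma 5.** The sequence $\sigma^*$ extends to an input in the convex hull of $\sigma\cup B(0,3\gamma)$ on which $k$ inflating passes end with exactly $B(0,\gamma)$.

Proof: Take parameters $t\in[0,1]$ and $v\in B(0,\gamma)$. After $\sigma^*$, walk back to $0$, list the two points $3\gamma te_1$ and $0$, and then walk to $v$. Give the two walks a fixed number of equal steps, so large that their squared lengths sum to at most $\gamma^2/(8k)$ for every $v$. The final bubble $B(C,b)$ is continuous in $(v,t)$, and $|v-C|\le b$.

If $t=1$, a bubble containing $0$ reads $3\gamma e_1$. By (6), its centre moves by at most the new radius $b'$. Hence $3\gamma\le3b'$, and finally $b\ge\gamma$.

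If $t=0$, the only long steps are the jumps from $v$ to $0$ between passes. At the start of the last walk, $|C|^2+b^2\le2b^2$. By (6), the inequality $|C|^2+b^2\le\max(2b^2,\gamma^2)$ persists during that walk. If the jump to $0$ causes an inflation, then $|C|>b$, so $|C|^2+b^2\le\gamma^2$. After this inflation $|C'|=b'$, and (6) gives $b'^2\le\gamma^2/2$. All other steps together add at most $\gamma^2/4$ to $b^2$. So finally $b<\gamma$.

Project $(v-C,\ t+\gamma-b)$ to the nearest point of $B(0,\gamma)\times[0,1]$. By Brouwer's theorem, the resulting map of $(v,t)$ has a fixed point. There $t=0$ is impossible, and both $0<t<1$ and $t=1$ force $b=\gamma$. Then $|v-C|\le\gamma$, so the projection leaves $v-C$ unchanged. Hence $C=0$. ∎

**Proof of Theorem 3(b):** Use the ladder of Theorem 1. The origin is interior to $D_d$, so we can choose $\gamma$ with $B(0,3\gamma)\subset D_d$. Then extending a ladder input by Lemma 5 does not change its MEB.

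Let $T$ be the rule used when the bubble is $B(0,\gamma)$. The map $\sigma\mapsto T(\sigma^*)$ is an expanding rule. By Lemma 4, it has radius at least $\lambda_dR_d$ on some ladder input. On the extension of that input, the algorithm uses $T$ and returns a ball at least as large. Let $\zeta\to0$. ∎

## 5. Tilted enclosing algorithm

We now prove the upper bound of Theorem 1. By a minimax argument, it is enough to treat a known input distribution.

**Lemma 6.** There is an absolute $\kappa\in(0,\frac12)$ with the following property. For every finitely supported distribution $\pi$ on inputs in $\mathbb R^d$ with $R>0$, some expanding rule has $\mathbb E_\pi[r/R]\le3/2-2\kappa/d$.

**Proof of the upper bound from Lemma 6:** Take finitely many inputs with $R>0$. By Lemma 3, the achievable vectors $(r(\sigma)/R(\sigma))_\sigma$ form a convex set. If none had all coordinates below $3/2-\kappa/d$, a separating hyperplane would give a distribution contradicting Lemma 6. Inputs with $R=0$ can always be assigned radius zero.

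For each input, the enclosing balls of radius at most $(3/2-\kappa/d)R$ form a nonempty compact set. Each nesting condition is closed and involves two inputs, and any finitely many of them can be met. By Tychonoff's theorem, all can be met. ∎

The rule for Lemma 6 is close to Ritter's, but tilts slightly towards the expected position of $o$. If it gains almost no potential, that expected position must keep moving in new directions. In $\mathbb R^d$ this can happen only $O(d)$ times.

### Two tools

The first is Burkholder's inequality [9, Theorem 3.1]. For a real martingale $(X_l)$ and $s>0$,
$$\Pr\Big[X_0^2+\sum_l(X_{l+1}-X_l)^2>s^2\Big]\le\frac3s\sup_l\mathbb E|X_l|. \tag{7}$$
The second is the determinant argument known from linear bandits (see [10]).

**Lemma 7.** Let $g_1,\dots,g_n,\Delta_1,\dots,\Delta_n\in\mathbb R^d$ have squared norms at most $A$. Suppose that $g_l\cdot\Delta_l\ge\frac1{10}$ and $\sum_{i>l}(g_l\cdot\Delta_i)^2\le1$ for all $l$. Then $n\le K_0(A)\,d$, where $K_0$ depends only on $A$.

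Proof: Put $M_l=I+\sum_{i>l}\Delta_i\Delta_i^T$. By Cauchy–Schwarz,
$$\frac{\det M_{l-1}}{\det M_l}=1+\Delta_l^TM_l^{-1}\Delta_l\ge1+\frac{(g_l\cdot\Delta_l)^2}{g_l^TM_lg_l}\ge1+\frac1{100(A+1)}.$$
The trace gives $\det M_0\le(1+An/d)^d$. Hence
$$\frac nd\,\ln\Big(1+\frac1{100(A+1)}\Big)\le\ln\Big(1+A\frac nd\Big),$$
which bounds $n/d$. ∎

### The rule

Choose a small absolute constant $\epsilon$, and then a large integer $K$ depending only on $\epsilon$. Put
$$L=Kd,\qquad h=1/L,\qquad \eta=h^2,\qquad \theta=\epsilon\sqrt h,$$
with $K$ so large that $h\le\theta$. Constants in $O(\cdot)$ do not depend on $\epsilon$, $K$, $d$ or $\pi$.

Scale all inputs by a common factor so that $\mathbb E_\pi R^{-3}=1$. From now on, $\mathbb E$ refers to the probability distribution $R^{-3}\pi$. Thus $\mathbb E[R^3X]=\mathbb E_\pi X$, and in particular $\mathbb ER^3=1$. Let $r_0$ be $\eta$ times the least $R$ in the support, and let $r_j=(1+\eta)^jr_0$.

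**Algorithm 1. Tilted enclosing**

```
Procedure TiltedEnclosing
begin
  j := 0;  c_0 := p_1;
  for each input point p
    while p ∉ B(c_j, r_j)
      y_j := the point where the segment from p_1 to p leaves B(c_j, r_j);
      v_j := (y_j − c_j) / r_j;
      m_j := E[ o | the points read so far ];
      write m_j − c_j = x_j v_j + w_j, with w_j orthogonal to v_j;
      if |w_j| ≥ θ r_j and |x_j| ≤ r_j
        u_j := v_j cos θ + (w_j / |w_j|) sin θ;     { a tilted step }
      else
        u_j := v_j;
      c_{j+1} := c_j + η r_j u_j;  j := j + 1;
end;
```

The balls are nested, since $|c_{j+1}-c_j|=r_{j+1}-r_j$. On a prefix of probability zero, the rule continues with Ritter's rule instead.

Write $\Phi_j=\Phi(c_j,r_j)$. The point $y_j$ lies in the MEB, so $q(y_j)\ge0$. During step $j$, the tip stays within $3\theta r_j$ of $y_j$. Since $|\Phi_0|\le r_0R^2$, Lemma 1 gives
$$\Phi_j=\sum_{i<j}\eta r_i\,q(y_i)+O\big(\theta r_j^2(R+r_j)+r_0R^2\big). \tag{8}$$
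If $r_j>2R$, then $\Phi_j\le r_jR^2-r_j^3/3\le-r_j^3/12$, which contradicts (8) for small $\theta$. So the number $N$ of steps is finite, and $R\le r_N\le2R$.

Let $\mathcal F_j$ record the points read when step $j$ begins. If $j\ge N$, it records the whole input and the fact that it has ended. This is a filtration. Put $m_j=\mathbb E[o\mid\mathcal F_j]$ for all $j$, and
$$q_j(x)=\mathbb E[q(x)\mid\mathcal F_j]=\tau_j-|x-m_j|^2,$$
where $\tau_j$ does not depend on $x$. Identity (1) holds for $q_j$ with $m_j$ in place of $o$. Also, $q_i(y_j)\ge0$ whenever $j<N$ and $i\ge j$.

### The gain

Define
$$G=\mathbb E\sum_{j<N}\eta r_j\Big(q(y_j)+\tfrac12\theta^2r_j^2\,\mathbf 1[\text{step }j\text{ is tilted}]\Big).$$

**Lemma 8.** $\ \mathbb E_\pi[r_N/R]\le\frac32-\frac13G+O(\eta)$.

Proof: Let $z_j=c_j+r_ju_j$. By Lemma 1,
$$\Phi_{j+1}-\Phi_j=\eta r_j\big(q(z_j)+O(\eta R^2)\big).$$
In a tilted step, (1) gives
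$$q_j(z_j)-q_j(y_j)=2r_j\big(|w_j|\sin\theta-x_j(1-\cos\theta)\big)\ge\tfrac12\theta^2r_j^2 .$$
In other steps $z_j=y_j$. Conditioning each term on $\mathcal F_j$ shows that $\mathbb E\Phi_N\ge G-O(\eta)$.

The point $y_{N-1}$ lies in the MEB and on the boundary of $B(c_{N-1},r_{N-1})$. So $|c_N-o|\ge r_N-R-O(\eta R)$. By (2),
$$\Phi_N\le3R^2\left(\tfrac32R-r_N\right)+O(\eta R^3).$$
Now take expectations. ∎

We will show that $G>\epsilon\theta^2$. Put $\Delta_j=m_{j+L}-m_j$ and $\ell_j=q_{j+L}-q_j$. The function $\ell_j$ is affine, with gradient $2\Delta_j$. For $j<N$, define $S_j\ge0$ by
$$S_j^2=q_j(y_j)^2+\sum_{l\ge0}\ell_{j+lL}(y_j)^2 .$$
Call step $j<N$ *good* if:

- (a) it is not tilted;
- (b) $S_j\le\theta^2r_j^2$;
- (c) $|x_j-r_j/3|\le\sqrt h\,r_j$;
- (d) $|\Delta_j|^2\le hr_j^2/\epsilon$.

Let $J=\{j:R/2\le r_j<R\}$. Every $j\in J$ is less than $N$, and $|J|\ge L^2\ln2-1$.

**Lemma 9.** If $G\le\epsilon\theta^2$, then on some input in the support, all but $O(\epsilon L^2)$ steps in $J$ are good.

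Proof: Write $\langle X_j\rangle=\mathbb E\sum_{j<N}\eta r_j^3X_j$, and call $\langle\mathbf 1[\cdot]\rangle$ the *weight* of a condition. We show that each of the four failures has weight $O(\epsilon)$.

*(a)* The weight is at most $2G/\theta^2\le2\epsilon$.

*(b)* Apply (7) to the nonnegative martingale $X_l=\mathbf 1_{j<N}\,q_{j+lL}(y_j)$. Its mean is $\mathbb E[\mathbf 1_{j<N}\,q(y_j)]$. Summing over $j$ bounds the weight by $3G/\theta^2\le3\epsilon$.

*(c)* By (1),
$$2r_j^2\big(v_j\cdot(o-c_j)-r_j/3\big)=r_jq(y_j)-\Phi_j .$$
Since $x_j=\mathbb E[v_j\cdot(o-c_j)\mid\mathcal F_j]$, Jensen's inequality gives
$$\big\langle|x_j/r_j-\tfrac13|\big\rangle\le G+\mathbb E\sum_{j<N}\eta|\Phi_j| .$$
Let $W=\sum_{i<N}\eta r_iq(y_i)$, so that $\mathbb EW\le G$. The sum in (8) is at most $\min(W,r_jR^2)\le R\sqrt{Wr_j}$. Also $r_0\le\min(\eta R,r_j)\le\theta\sqrt{Rr_j}$. Hence
$$|\Phi_j|=O\big((R\sqrt W+\theta R^{5/2})\sqrt{r_j}\big).$$
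Now $\sum_{j<N}\eta\sqrt{r_j}=O(\sqrt R)$. By Cauchy–Schwarz,
$$\big\langle|x_j/r_j-\tfrac13|\big\rangle=O(G+\sqrt G+\theta)=O(\epsilon\sqrt h).$$
Markov's inequality gives weight $O(\epsilon)$.

*(d)* Let $V_j=\mathbb E|o-m_j|^2$. Compare $m_j$ with the $\mathcal F_j$-measurable estimate that equals $p_1$ if $j<N$ and $o$ otherwise. This gives $V_j\le\mathbb E[R^2\mathbf 1_{j<N}]$. We have $\mathbb E|\Delta_j|^2=V_j-V_{j+L}$, and $r_j-r_{j-L}\le hr_j$ for $j\ge L$. Summation by parts gives
$$\big\langle|\Delta_j|^2/r_j^2\big\rangle\le\sum_{j<L}\eta r_jV_j+h\sum_{j\ge L}\eta r_jV_j\le(r_L-r_0)\,\mathbb ER^2+h\,\mathbb E[R^2r_N]=O(h).$$
Markov's inequality again gives weight $O(\epsilon)$.

For $j\in J$ we have $R^3\le8r_j^3$. So the $\pi$-expected number of steps in $J$ that are not good is $O(\epsilon/\eta)=O(\epsilon L^2)$. ∎

**Lemma 10.** Fix an input in the support and choose units so that $R=1$. Suppose $j$ and $j'=j+L$ are good steps in $J$. Then $g_j=y_{j'}-y_j$ satisfies
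$$|g_j|^2=O(h/\epsilon),\qquad \sum_{l\ge1}(g_j\cdot\Delta_{j+lL})^2\le h^2,\qquad g_j\cdot\Delta_j\ge h/10 .$$

Proof: Condition (c) gives $r_j/4\le x_j\le r_j/2$. Condition (a) then gives $|w_j|<\theta r_j$. Thus
$$m_j-c_j=\tfrac13r_jv_j+O(\sqrt h), \tag{9}$$
and the same holds at $j'$. Also $hr_j\le r_{j'}-r_j\le2h$, so the centre moves by $O(h)$ between these steps.

*First claim.* By (9), $y_j=3m_j-2c_j+O(\sqrt h)$. Hence $g_j=3\Delta_j+O(\sqrt h)$, and (d) applies.

*Second claim.* For every $i$,
$$2g_j\cdot\Delta_i=\ell_i(y_{j'})-\ell_i(y_j). \tag{10}$$
Over $i=j',j'+L,\dots$, the right side has Euclidean norm at most $S_{j'}+S_j\le2\theta^2\le2h$.

*Third claim.* We first show that the direction of motion barely changes between $j$ and $j'$. For $j\le i\le j'$ we have $y_i=c_{j'}+r_{j'}v_i+O(h)$. We also have $q_{j'}(y_i)\ge0$ and $q_{j'}(y_{j'})\le\theta^2$. By (1) and (9),
$$\begin{aligned}-\theta^2\le q_{j'}(y_i)-q_{j'}(y_{j'})&=2r_{j'}(v_i-v_{j'})\cdot(m_{j'}-c_{j'})+O(h)\\&=-\tfrac13r_{j'}^2|v_i-v_{j'}|^2+O(\sqrt h).\end{aligned}$$
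So $u_i=v_j+O(h^{1/4})$ throughout, and
$$c_{j'}-c_j=(r_{j'}-r_j)\big(v_j+O(h^{1/4})\big).$$
Together with (9), this gives $|c_{j'}-m_j|\le|c_j-m_j|=x_j+O(\theta^2)$ for small $h$. Therefore
$$|y_{j'}-m_j|\ge r_{j'}-|c_{j'}-m_j|\ge(r_j-x_j)+hr_j-O(\theta^2).$$
On the other hand, $|y_j-m_j|^2\le(r_j-x_j)^2+\theta^2$ and $q_j(y_j)\le\theta^2$. It follows that
$$q_j(y_{j'})=q_j(y_j)+|y_j-m_j|^2-|y_{j'}-m_j|^2\le O(\theta^2)-2hr_j(r_j-x_j)\le O(\epsilon^2h)-h/4 .$$
Now take $i=j$ in (10), and use $q_{j'}(y_{j'})\ge0$ and $|\ell_j(y_j)|\le\theta^2$. We get $2g_j\cdot\Delta_j\ge h/4-O(\epsilon^2h)\ge h/5$. ∎

**Proof of Lemma 6:** Suppose $G\le\epsilon\theta^2$, and take the input given by Lemma 9. For small $\epsilon$ and large $K$, there are at least $L^2/2$ indices $j$ such that $j$ and $j+L$ are both good steps in $J$. Some residue class modulo $L$ contains at least $L/2=Kd/2$ of them.

By Lemma 10 and condition (d), the vectors $g_j/\sqrt h$ and $\Delta_j/\sqrt h$ for these indices satisfy Lemma 7 with $A=O(1/\epsilon)$. Since $A$ does not depend on $K$, choosing $K>2K_0(A)$ gives a contradiction.

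Hence $G>\epsilon\theta^2=\epsilon^3h$. By Lemma 8, for large $K$,
$$\mathbb E_\pi[r_N/R]\le\frac32-\frac{\epsilon^3h}3+O(h^2)\le\frac32-\frac{\epsilon^3}{4Kd}.$$
Take $\kappa=\epsilon^3/(8K)$. This also completes the proof of Theorem 1. ∎

## 6. Numerical Results

The recurrence of Theorem 1 gives the following lower bounds, rounded down.

| $d$ | 2 | 3 | 4 | 5 | 8 | 10 | limit |
|---|---|---|---|---|---|---|---|
| $\lambda_d$ | 1.207 | 1.294 | 1.341 | 1.371 | 1.418 | 1.434 | 1.5 |

In three dimensions, every expanding rule loses more than 29% on some input. This already exceeds the threshold $2/\sqrt e$ for streaming without nesting. From dimension 8 on, every variant of Basic Bouncing Bubble covered by Theorem 3(b) has a larger worst-case ratio than Ritter's original algorithm.

These are worst-case statements. They do not conflict with the good results on random data reported in [1], and Theorem 3 does not concern the $1+\epsilon$ algorithms of that paper.

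## 7. Conclusion

Among rules that keep an expanding enclosing ball, Ritter's rule has the optimal dimension-free ratio, both from a single point and from a bubble of any given size. In dimension $d$, the best rule improves on $3/2$ by $\Theta(1/d)$. Our proof of this improvement does not give an efficient rule. Finding one, and finding the exact value of $\rho_d$ for $d\ge2$, remain open.

## Reference

1. B. Tian: Bouncing Bubble – A fast algorithm for Minimal Enclosing Ball problem.
2. J. Ritter: An efficient bounding sphere. Graphics Gems, Academic Press (1990).
3. H. Zarrabi-Zadeh and T. M. Chan: A simple streaming algorithm for minimum enclosing balls. Proc. 18th CCCG (2006).
4. P. K. Agarwal and R. Sharathkumar: Streaming algorithms for extent problems in high dimensions. Proc. SODA (2010).
5. T. M. Chan and V. Pathak: Streaming and dynamic algorithms for minimum enclosing balls in high dimensions. Computational Geometry 47, 240–247 (2014).
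6. J. Giliberti, M. Hajiaghayi and M. Monemizadeh: Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054 (2026).
7. Y. Makarychev, N. S. Manoj and M. Ovsiankin: Streaming algorithms for ellipsoidal approximation of convex polytopes. Proc. COLT (2022).
8. M. Bădoiu, S. Har-Peled and P. Indyk: Approximate clustering via core-sets. Proc. 34th STOC, 250–257 (2002).
9. D. L. Burkholder: Distribution function inequalities for martingales. Annals of Probability 1, 19–42 (1973).
10. D. Russo and B. Van Roy: Eluder dimension and the sample complexity of optimistic exploration. Proc. NIPS (2013).
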